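\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PICO}{\mathrm{PICO}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\EES}{\mathrm{EES}}
\newcommand{\SOB}{\mathrm{SOB}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Regret Bound for\\ Learning with Exposure Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation system depends on content providers who stay only if they are shown often enough. Ben-Porat and Torkan modeled this as a contextual bandit in which an arm departs once it misses a periodic quota of pulls. They proved that exploring and then planning on the estimates has regret $\tilde O(T^{2/3})$. We give a short, self-contained proof of their theorem. One telescoping sum shows that their dynamic program is the best committed policy, that it is nearly optimal among all policies, and that it tolerates estimation errors. No tail bound is used. Like the original, the theorem covers every stable planner. It also drops the logarithmic factors and the assumption that all user types are frequent, so the optimal regret is $\Theta(T^{2/3})$.
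\end{abstract}

\section{Introduction}

Recommendation systems distribute attention as well as content. A provider who receives too little attention may stop producing, and then every user who liked that provider is worse off for good. A system that is still learning its users' tastes must therefore also learn which providers are worth keeping.

Ben-Porat and Torkan~\cite{BT} capture this in a bandit model with $n$ user types, $k$ arms, and $T$ rounds divided into phases of length $\tau$. An arm that misses its quota in a phase departs. Their meta-algorithm $\EES$ explores while keeping all arms, and then hands its estimates to a planner $\SOB$. Their main theorem~\cite[Theorem~5]{BT} states that for every stable planner,
\begin{equation}\label{eq:BT}
\E[r^{\EES(\SOB)}]\ \ge\ \E[\tilde r^{\SOB}]-\tilde O\big((\sqrt\gamma\, n^2+1/\gamma)\,T^{2/3}\big)-\err(\SOB).
\end{equation}
Here $\tilde r^{\SOB}$ is the planner's reward when it knows the true parameters, $\err(\SOB)$ is its optimization error, and $\gamma$ measures the room for exploration. Taking the planner to be a dynamic program, $\DP^\star$, they deduce a regret of $\tilde O((\sqrt\gamma\, n^2+1/\gamma)T^{2/3}+k\tau)$ against the optimal algorithm $\OPT$. In this paper, we prove both statements from first principles, for the same algorithm.

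\subsection{Our Contribution}

Our first contribution is the proof. When a user of type $u$ arrives, the dynamic program evaluates
\[
\max_a\ \{\text{utility of arm $a$ for $u$}\ +\ \text{value of the rest of the phase after pulling $a$}\}.
\]
This number can be as large as $\tau$. Yet it varies by at most $1$ as $u$ varies, because the second summand does not involve $u$. A wrong arrival distribution therefore costs at most its total variation error per round. We also charge a \emph{finite} fine for a missed quota, where~\cite{BT} charges an infinite one. This leaves the program's decisions unchanged, and it makes the value table a potential function for every algorithm, including those that let arms depart. The resulting telescoping sum, Lemma~\ref{lem:key}, replaces three separate parts of~\cite{BT}:
\begin{itemize}
\item the comparison with $\OPT$ (their Theorem~2), proved there by partitioning the arrival sequences and building an auxiliary algorithm that imitates $\OPT$;
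\item the optimality of $\DP^\star$ (their Theorem~3), proved by induction over optimal continuations;
\item the robustness of $\DP^\star$ to estimation errors (their Propositions~6 and~7), proved by coupling two arrival processes, bounding the number of mismatches, and invoking stability.
\end{itemize}
The stability of $\DP^\star$ is asserted in~\cite{BT} without proof. It concerns every arrival sequence, and one changed decision may affect all later ones. Our argument does not need it. For a general stable planner, we replace the coupling by a three-line argument. In both cases, a variance computation replaces the Hoeffding bounds and the clean event.

Our second contribution is the sharper bound that this proof yields. Theorem~\ref{thm:main} has explicit constants, no logarithms, and no dependence on the probability of the rarest user type. To make the optimality of the rate self-contained as well, we include a proof of the $\Omega(T^{2/3})$ lower bound, using the construction of~\cite{BT} with different parameters.

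\subsection{Related Work}

The closest work is~\cite{BT}, to which the model, the algorithms, and the notions of commitment and stability are due. We know of no other proof of their theorem. Provider viability under complete information was studied earlier by Mladenov et al.~\cite{M}, and Huttenlocher et al.~\cite{H} allow users to depart too.

Our technique belongs to a second line of work, on planning in an estimated model. It is a form of the simulation lemma of Kearns and Singh~\cite{KS}, and bounding a one-step error by an $\ell_1$ distance times the range of a value function is standard; see Jaksch et al.~\cite{JOA}. The nearest argument we know is that of Jin et al.~\cite[Lemmas~1 and~2]{JKMS}. For selling a single item, they compare an empirical dynamic program with both its true reward and the optimum by summing one-step errors. D\"utting and Kesselheim~\cite{DK} study pricing with inaccurate priors, and Wan et al.~\cite{W} analyze plug-in planning with general exogenous inputs. Exact penalties, changing a product distribution one coordinate at a time, and the binomial identity in Appendix~\ref{app:est} are folklore. What we add is the observation that here the relevant range is $1$, and that with a finite fine the same sum also accounts for departures.

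\section{Model}\label{sec:model}

There are arms $K=[k]$ and user types $U=[n]$. In each round $t\le T$, a type $u_t\sim P$ arrives, independently of the past. The algorithm sees $u_t$, pulls an arm $a_t$, and observes a fresh utility $v_t\in[0,1]$, drawn from a distribution that depends only on $(u_t,a_t)$ and has mean $\mu_{u_t,a_t}$. The reward of an algorithm $A$ is $r^A=\sum_t v_t$, so $\E[r^A]=\E[\sum_t\mu_{u_t,a_t}]$.

\subsection{Exposure Constraints}
The rounds form $T/\tau$ consecutive \emph{phases} of length $\tau$. Each arm $a$ has a threshold $\delta_a\in\{0,\dots,\tau\}$. If it gets fewer than $\delta_a$ pulls in a phase, it departs when that phase ends. Only \emph{viable} arms, those that have not departed, can be pulled. A round with no viable arm yields zero.

\subsection{Algorithmic Tasks and Regret}
Every algorithm knows $n,k,T,\tau$ and the thresholds. In the \emph{stochastic optimization task} it also knows $(P,\mu)$. We then write its reward as $\tilde r^A$, and we let $\OPT$ maximize $\E[\tilde r^A]$. In the \emph{learning task}, $(P,\mu)$ is unknown, and the regret of $A$ is $\E[R^A]=\E[\tilde r^{\OPT}]-\E[r^A]$.

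\subsection{Parametric Assumptions}
We keep the following two assumptions of~\cite{BT}.
\begin{assumption}\label{as:gamma}
For a known $\gamma\in(0,1/k]$, we have $\sum_{a\in K}\max(\delta_a,\gamma\tau)\le\tau$.
\end{assumption}
\begin{assumption}\label{as:tau}
$\tau=O(T^{2/3})$.
\end{assumption}
Assumption~\ref{as:gamma} is in force throughout. In the upper bound, Assumption~\ref{as:tau} serves only to simplify the final expression.

\section{Stochastic Optimization}\label{sec:opt}

In this section, we study planning with parameters that may be wrong. Subsection~\ref{sub:pico} sets the notation, Subsection~\ref{sub:dp} analyzes the dynamic program, and Subsection~\ref{sub:stable} treats stable planners.

\subsection{Phase-Independent and Committed Algorithms}\label{sub:pico}

A \emph{phase policy} $\pi$ chooses each arm as a function of the types seen so far in the current phase. It is \emph{committed} to a nonempty set $Z\subseteq K$ if, on every sequence $q\in U^\tau$, it pulls only arms of $Z$ and meets all their thresholds. Writing $a_1,\dots,a_\tau$ for its pulls on $q$, let
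\[
F^\pi_\mu(q)=\sum_{t=1}^\tau\mu_{q_t,a_t},\qquad
V(\pi)=\E_{q\sim P^\tau}[F^\pi_\mu(q)],\qquad
V^\star=\max_{\pi\text{ committed}}V(\pi).
\]
An algorithm is \emph{phase-independent} if it repeats one phase policy in all phases. The algorithm $\PICO$ repeats a best committed policy, so $\E[\tilde r^{\PICO}]=\frac T\tau V^\star$. A \emph{planner} $\SOB$ (a stochastic optimization black box, in the terms of~\cite{BT}) maps every pair $(P,\mu)$ to a committed phase policy, which it repeats. Its error is
\[
\err(\SOB)=\sup_{P,\mu}\big\{\E[\tilde r^{\PICO}]-\E[\tilde r^{\SOB}]\big\}.
\]

For the rest of this section, fix any distribution $\hat P$ on $U$ and any matrix $\hat\mu\in[0,1]^{n\times k}$. Define $\hat V(\pi)$ and $\hat V^\star$ as above, with $(\hat P,\hat\mu)$ in place of $(P,\mu)$. We measure the discrepancy by
\[
d=\frac12\sum_u|P_u-\hat P_u|,\qquad \eta=\sum_uP_u\max_a|\mu_{u,a}-\hat\mu_{u,a}|.
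\]
If $g:U\to\mathbb R$ takes values in an interval of length $L$, then subtracting the midpoint from $g$ shows that
\begin{equation}\label{eq:d}
\big|\E_{u\sim P}[g(u)]-\E_{u\sim\hat P}[g(u)]\big|\le Ld.
\end{equation}
Moreover, if $u_t\sim P$, then however $a_t$ is chosen,
\begin{equation}\label{eq:eta}
\E\,|\mu_{u_t,a_t}-\hat\mu_{u_t,a_t}|\le\eta.
\end{equation}

\subsection{Dynamic Programming}\label{sub:dp}

Fix a nonempty $Z\subseteq K$ and a finite fine $\lambda>\tau$. A \emph{state} $h\in\mathbb Z_{\ge0}^Z$ records how often each arm has been pulled in the current phase. Let $|h|=\sum_ah_a$, and let $e_a$ be the $a$-th unit vector. For $|h|=\tau$, set $W_Z(h)=0$ if $h_a\ge\delta_a$ for all $a\in Z$, and $W_Z(h)=-\lambda$ otherwise. For $|h|<\tau$, set
\begin{equation}\label{eq:bellman}
g_h(u)=\max_{a\in Z}\{\hat\mu_{u,a}+W_Z(h+e_a)\},\qquad W_Z(h)=\E_{u\sim\hat P}[g_h(u)].
\end{equation}
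When type $u$ arrives in state $h$, the phase policy $\DP(Z)$ pulls an arm attaining $g_h(u)$, with ties broken by any fixed rule. On input $(\hat P,\hat\mu)$, the planner $\DP^\star$ returns $\DP(Z)$ for a set $Z$ attaining $W^\star=\max_ZW_Z(0)$. Since the fine exceeds the reward of a whole phase, the program never pays it.

\begin{proposition}\label{prop:safe}
$\DP(Z)$ is committed to $Z$. Its decisions and the value $W_Z(0)$ are the same for all $\lambda\in(\tau,\infty]$.
\end{proposition}
We verify this in Appendix~\ref{app:safe}. In particular, $\DP^\star$ is the planner of~\cite{BT}, which uses $\lambda=\infty$. The next lemma is the core of the paper.

\begin{lemma}\label{lem:key}
Let any algorithm play one phase using only arms of $Z$, with users drawn from $P$. Let $r=\sum_{t=1}^\tau\mu_{u_t,a_t}$, and let $M$ be the event that some arm of $Z$ misses its threshold. Then
\[
\E[r]\le W_Z(0)+\tau(d+\eta)+\lambda\Pr[M].
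\]
If the algorithm is $\DP(Z)$, then also $\E[r]\ge W_Z(0)-\tau(d+\eta)$.
\end{lemma}
\begin{proof}
Let $h^t$ be the state after $t$ rounds. Each function $g_h$ takes values in $[w,w+1]$, where $w=\max_{a\in Z}W_Z(h+e_a)$. Since $u_t$ is independent of $h^{t-1}$, \eqref{eq:d} and~\eqref{eq:bellman} give
\[
\big|\E[g_{h^{t-1}}(u_t)-W_Z(h^{t-1})]\big|\le d .
\]
By definition, $\hat\mu_{u_t,a_t}+W_Z(h^t)\le g_{h^{t-1}}(u_t)$, with equality for $\DP(Z)$. Together with~\eqref{eq:eta}, this shows that
\[
\E\big[\mu_{u_t,a_t}+W_Z(h^t)-W_Z(h^{t-1})\big]
\]
is at most $d+\eta$, and for $\DP(Z)$ at least $-(d+\eta)$. Its sum over $t=1,\dots,\tau$ equals $\E[r]-\lambda\Pr[M]-W_Z(0)$.
\end{proof}

\begin{corollary}\label{cor:dp}
Let $\hat\pi=\DP^\star(\hat P,\hat\mu)$. Then
\begin{enumerate}
\item[(a)] $\hat V(\hat\pi)=\hat V^\star$, and hence $\err(\DP^\star)=0$;
\item[(b)] $\hat V^\star\ge V^\star-\tau(d+\eta)$;
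\item[(c)] $V(\hat\pi)\ge\hat V(\hat\pi)-\tau(d+\eta)$;
\item[(d)] $\E[\tilde r^{\OPT}]\le\E[\tilde r^{\PICO}]+k\tau$.
\end{enumerate}
\end{corollary}
\begin{proof}
A policy committed to $Z$ has $\Pr[M]=0$, so Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:sandwich}
V^\star-\tau(d+\eta)\le W^\star\le V(\hat\pi)+\tau(d+\eta).
\end{equation}
This holds whatever $(P,\mu)$ is. Taking it to be $(\hat P,\hat\mu)$ gives $\hat V^\star\le W^\star\le\hat V(\hat\pi)$. As $\hat\pi$ is committed, these three numbers are equal. This proves~(a) and turns~\eqref{eq:sandwich} into~(b) and~(c).

For~(d), build the tables from the true parameters, so that $d=\eta=0$ and $W^\star=V^\star$. Condition on the history of $\OPT$ before some phase, and let $Z$ be the set of viable arms. By Lemma~\ref{lem:key}, the expected reward of that phase is at most $V^\star+\lambda\Pr[\text{an arm departs at its end}]$. (If $Z=\emptyset$, the reward is zero.) At most $k$ phases end with a departure, so $\E[\tilde r^{\OPT}]\le\frac T\tau V^\star+k\lambda$. Now let $\lambda$ decrease to $\tau$.
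\end{proof}

\subsection{Stable Planners}\label{sub:stable}

For other planners, the counterpart of Corollary~\ref{cor:dp}(c) comes from the stability hypothesis of~\eqref{eq:BT}, which is the following property with $L=O(1)$.

\begin{property}[Stability]
A planner is $L$-stable, for $L\ge1$, if on every input $(P,\mu)$ its output $\pi$ satisfies $|F^\pi_\mu(q)-F^\pi_\mu(q')|\le L$ whenever $q,q'\in U^\tau$ differ in one entry.
\end{property}

\begin{lemma}\label{lem:stable}
If $\SOB$ is $L$-stable and $\hat\pi=\SOB(\hat P,\hat\mu)$, then $V(\hat\pi)\ge\hat V(\hat\pi)-\tau(Ld+\eta)$.
\end{lemma}
\begin{proof}
Start from $\hat V(\hat\pi)=\E_{q\sim\hat P^\tau}[F^{\hat\pi}_{\hat\mu}(q)]$, and switch the laws of $q_1,\dots,q_\tau$ from $\hat P$ to $P$ one at a time. By~\eqref{eq:d}, applied with the other entries held fixed, each switch costs at most $Ld$. By~\eqref{eq:eta}, then replacing $\hat\mu$ by $\mu$ costs at most $\tau\eta$.
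\end{proof}

\section{Learning}\label{sec:learning}

In this section, $(\hat P,\hat\mu)$ is estimated from data. Subsection~\ref{sub:meta} proves the main theorem, and Subsection~\ref{sub:lb} shows that its rate in $T$ cannot be improved.

\subsection{Meta Algorithm}\label{sub:meta}

Let $J=\lceil T^{2/3}/(\gamma\tau)\rceil$ and $T_0=J\tau$. The algorithm $\EES(\SOB)$ runs as follows.
\begin{enumerate}
\item For the first $J$ phases, follow a schedule fixed in advance that meets every threshold in every phase and pulls each arm at least $\lfloor T^{2/3}\rfloor$ times in total.
\item Let $\hat P$ be the empirical distribution of the $T_0$ observed types. Let $\hat\mu_{u,a}$ be the average utility observed for $(u,a)$, or $1/2$ if this pair never occurred.
\item Play $\hat\pi=\SOB(\hat P,\hat\mu)$ in each remaining phase.
\end{enumerate}
Assumption~\ref{as:gamma} provides the schedule: pull each arm $a$ at least $\max(\delta_a,\gamma\tau)$ times per phase.\footnote{If $\gamma\tau$ is not an integer, first reserve $\delta_a$ rounds per phase for each arm $a$. This leaves at least $\sum_aJ(\gamma\tau-\delta_a)^+$ free rounds in the $J$ phases. Give $\lfloor J(\gamma\tau-\delta_a)^+\rfloor$ of them to arm $a$, for a total of at least $\lfloor J\gamma\tau\rfloor\ge\lfloor T^{2/3}\rfloor$.} Spare rounds may be filled at random, as in~\cite{BT}; we then condition on those choices.

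\begin{theorem}\label{thm:main}
Let $\SOB$ be any $L$-stable planner, or let $\SOB=\DP^\star$ and $L=1$. Put
\[
\Delta=\big(1/\gamma+\sqrt{2nk}+L\sqrt{\gamma n}\big)\,T^{2/3}+\tau .
\]
Then
\[
\E[r^{\EES(\SOB)}]\ \ge\ \E[\tilde r^{\PICO}]-\Delta-\err(\SOB)\ \ge\ \E[\tilde r^{\SOB}]-\Delta-\err(\SOB),
\]
and $\E[R^{\EES(\SOB)}]\le\Delta+k\tau+\err(\SOB)$. In particular, $\E[R^{\EES(\DP^\star)}]\le\Delta+k\tau$.
\end{theorem}

\begin{proof}
Since $\Delta\ge T_0$, we may assume that $T_0<T$. Condition on the exploration stage. All arms are still viable, the estimates are fixed, and future users are independent draws from $P$. The remaining $m=(T-T_0)/\tau$ phases thus have expected reward
\begin{align*}
mV(\hat\pi)&\ge m\hat V(\hat\pi)-T(Ld+\eta)&&\text{by Lemma~\ref{lem:stable} or Corollary~\ref{cor:dp}(c),}\\
&\ge m\hat V^\star-\err(\SOB)-T(Ld+\eta)&&\text{by the definition of $\err$,}\\
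&\ge mV^\star-\err(\SOB)-2T(Ld+\eta)&&\text{by Corollary~\ref{cor:dp}(b) and $L\ge1$.}
\end{align*}
Also, $mV^\star\ge\E[\tilde r^{\PICO}]-T_0$, because $V^\star\le\tau$. These bounds hold for every outcome of the exploration and are linear in $d$ and $\eta$. We therefore need only the following two expectations, which Appendix~\ref{app:est} obtains from the variance of a sample mean.

\begin{proposition}\label{prop:est}
$\E[d]\le\frac12\sqrt{\gamma n}\;T^{-1/3}$ and $\E[\eta]\le\sqrt{nk/2}\;T^{-1/3}$.
\end{proposition}

Hence $T_0+2T\,\E[Ld+\eta]\le\Delta$, which proves the first inequality. The second holds by the definition of $\PICO$. The regret bounds follow from parts~(d) and~(a) of Corollary~\ref{cor:dp}.
\end{proof}

To recover~\eqref{eq:BT}, including its dependence on $n$ and $\gamma$, note that $\sqrt{nk}\le\sqrt{n/\gamma}$. The latter is at most $1/\gamma$ if $\gamma n\le1$, and at most $n\le\sqrt\gamma\,n^2$ otherwise. So for $L=O(1)$, Assumption~\ref{as:tau} gives
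\[
\Delta=O\big((\sqrt\gamma\,n^2+1/\gamma)\,T^{2/3}\big).
\]

\begin{remark}
\textup{A reader who wants only~\eqref{eq:BT} for stable planners can skip Subsection~\ref{sub:dp}. Let $\pi=\SOB(P,\mu)$, and apply Lemma~\ref{lem:stable} with the two parameter pairs exchanged. By~\eqref{eq:d}, the exchange increases $\eta$ by at most $d$. Hence $\hat V^\star\ge\hat V(\pi)\ge V(\pi)-\tau((L+1)d+\eta)$, and this takes the place of Corollary~\ref{cor:dp}(b).}
\end{remark}

\subsection{Lower Bound}\label{sub:lb}

The construction of~\cite[Theorem~6]{BT} has two nearly identical arms, of which only one is worth keeping. Its thresholds lie strictly between $0$ and $\tau/2$, so it requires $\tau\ge3$, and we work in the same range. Nothing in this subsection is needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lb}
Let $3\le\tau=O(T^{2/3})$. Every learning algorithm has regret $\Omega(T^{2/3})$ on some instance with $n=2$, $k=3$ and $\gamma=1/3$.
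\end{theorem}
\begin{proof}
Let $S=\tau\max(60,\lceil T^{2/3}/\tau\rceil)=\Theta(T^{2/3})$, and take $T$ large enough that $S\le T/2$. Put
\[
b=\Big\lfloor\frac\tau3\Big\rfloor\ge\frac\tau5,\qquad
\epsilon=\frac1{4\sqrt S}\le\frac14,\qquad
c=\frac{T}{20S^{3/2}}\le\frac1{20}.
\]
The thresholds are $(0,b,b)$, the arrival distribution is $(0.9,0.1)$, and utilities are Bernoulli. We call arms $2$ and $3$ \emph{specialists}. Type~1 has mean $c$ on arm~1 and mean $0$ on the specialists. In Instance $i\in\{2,3\}$, type~2 has mean $0$ on arm~1, mean $\frac12+\epsilon$ on arm $i$, and mean $\frac12$ on the other specialist. Appendix~\ref{app:lb} proves the following accounting rule.

\begin{lemma}\label{lem:charge}
In Instance $i$, charge the algorithm $c/10$ for each round in which both specialists are viable, and $\epsilon/10$ for each round in which arm $i$ is not viable. Its regret $R_i$ is at least its expected total charge minus $2cb$.
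\end{lemma}

Let $G$ be the event that arm~2 is viable in round $S+1$. Consider Instance~2 outside $G$, or Instance~3 on $G$. Either the better specialist is absent for the last $T-S$ rounds, or both are viable for the first $S$ rounds. As $\epsilon(T-S)\ge cS$, the charge is at least $cS/10$. Therefore,
\[
R_2+R_3\ge\frac{cS}{10}\big({\Pr}_2[G^c]+{\Pr}_3[G]\big)-4cb .
\]
We use three standard facts (see, e.g.,~\cite{LS}). The KL divergence between two laws of a history is the sum of the expected conditional divergences of its steps. Bernoulli laws satisfy $\KL(x\|y)\le(x-y)^2/(y(1-y))$. Finally, the probabilities of an event under two laws differ by at most $\sqrt{\KL/2}$ (Pinsker's inequality).

The instances differ only in their utilities, so the laws of the first $S$ rounds have divergence at most $S\cdot16\epsilon^2/3=1/3$. These rounds determine $G$, so ${\Pr}_2[G^c]+{\Pr}_3[G]\ge1/2$. Since $4b\le S/45$, we conclude that $R_2+R_3\ge cS/36=T/(720\sqrt S)=\Omega(T^{2/3})$.
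\end{proof}

\section{Discussion}

For constant $n\ge2$, $k\ge3$ and $\gamma$, and for $3\le\tau=O(T^{2/3})$, Theorem~\ref{thm:main} gives regret $O(T^{2/3})$, and Theorem~\ref{thm:lb} matches it already with two types and three arms. The upper bound uses two features of the model. A user's type affects the future only through the arm that is pulled, and departures occur in at most $k$ phases.

We have not revisited the other results of~\cite{BT}. In particular, their faster planner $\mathrm{LCB}^\star$ enters Theorem~\ref{thm:main} exactly as it enters~\eqref{eq:BT}, through its stability and its error bound, which we neither use nor reprove. Our argument also leaves open the optimal regret for phases much longer than $T^{2/3}$, where the term $k\tau$ dominates.

\begin{thebibliography}{9}
\bibitem{BT} O.~Ben-Porat and R.~Torkan. Learning with exposure constraints in recommendation systems. In \emph{The ACM Web Conference}, 2023. Statement numbers refer to the full version, arXiv:2302.01377.
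\bibitem{DK} P.~D\"utting and T.~Kesselheim. Posted pricing and prophet inequalities with inaccurate priors. In \emph{ACM Conference on Economics and Computation}, 2019.
\bibitem{H} D.~Huttenlocher, H.~Li, L.~Lyu, A.~Ozdaglar, and J.~Siderius. Matching of users and creators in two-sided markets with departures. arXiv:2401.00313.
\bibitem{JOA} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.
\bibitem{JKMS} B.~Jin, T.~Kesselheim, W.~Ma, and S.~Singla. Sample complexity of posted pricing for a single item. arXiv:2406.00819.
\bibitem{KS} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{M} M.~Mladenov, E.~Creager, O.~Ben-Porat, K.~Swersky, R.~Zemel, and C.~Boutilier. Optimizing long-term social welfare in recommender systems: A constrained matching approach. In \emph{International Conference on Machine Learning}, 2020.
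\bibitem{W} J.~Wan, S.~R. Sinclair, D.~Shah, and M.~J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:safe}}\label{app:safe}
Call a state $h$ \emph{safe} if $\sum_{a\in Z}\max(h_a,\delta_a)\le\tau$. The state $0$ is safe by Assumption~\ref{as:gamma}, and a state with $|h|=\tau$ is safe exactly when it meets all thresholds. Every successor of an unsafe state is unsafe. Every safe state with $|h|<\tau$ has a safe successor: pull an arm that is below its threshold, or any arm if none is. Backward induction now gives $W_Z(h)\ge0$ on safe states and $W_Z(h)\le\tau-|h|-\lambda$ on unsafe ones.

In the maximum in~\eqref{eq:bellman}, an arm leading to a safe state thus scores at least $0$, and any other arm scores at most $\tau-\lambda<0$. So $\DP(Z)$ visits only safe states, and the recursion on those states does not involve $\lambda$. \qed

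\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}
Each $\hat P_u$ has mean $P_u$ and variance at most $P_u/T_0$. By Cauchy--Schwarz,
\[
2\,\E[d]\le\sum_u\sqrt{P_u/T_0}\le\sqrt{n/T_0}\le\sqrt{\gamma n}\;T^{-1/3}.
\]
Next, fix $(u,a)$ and suppose that the schedule pulls $a$ exactly $s$ times, so $s+1\ge T^{2/3}$. The number of samples of $(u,a)$ is $N\sim\mathrm{Bin}(s,P_u)$. Given $N$, the mean squared error of $\hat\mu_{u,a}$ is at most $\frac1{4\max(N,1)}\le\frac1{2(N+1)}$. Using $\frac1{j+1}\binom sj=\frac1{s+1}\binom{s+1}{j+1}$, we get
\[
P_u\,\E[(\hat\mu_{u,a}-\mu_{u,a})^2]\le\frac1{2(s+1)}\sum_{j=0}^s\binom{s+1}{j+1}P_u^{j+1}(1-P_u)^{s-j}\le\frac{T^{-2/3}}2 .
\]
By Jensen's inequality, $\E[\eta]^2\le\sum_{u,a}P_u\,\E[(\hat\mu_{u,a}-\mu_{u,a})^2]\le nk\,T^{-2/3}/2$. \qed

\subsection{Proof of Lemma~\ref{lem:charge}}\label{app:lb}
We count each pull at its mean utility. Compare the algorithm with the phase policy that gives arm~1 to the first $\tau-b$ users of type~1 and arm $i$ to everyone else. This policy is committed to $\{1,i\}$. In a phase with $X$ users of type~2, it earns $c(\tau-\max(X,b))+(\frac12+\epsilon)X$.

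Suppose that the algorithm enters this phase with $j$ viable specialists and leaves it with $j'$. It pulls arm~1 at most $\tau-j'b$ times, so its reward from type~1 is at most
\[
c(\tau-\max(X,j'b))\le c(\tau-\max(X,jb))+cb(j-j').
\]
The terms $cb(j-j')$ sum to at most $2cb$ over all phases. Set them aside, and condition on the history before the phase. Since $\E[X]=\tau/10$, the algorithm's expected shortfall in the phase is at least
\begin{itemize}
\item $c\,\E[\max(X,2b)-\max(X,b)]\ge c(b-\E[X])\ge c\tau/10$, if both specialists are viable;
\item $0$, if arm $i$ is the only viable specialist;
\item $\epsilon\tau/10$, if the other specialist is the only viable one;
\item $\tau/20-cb\ge\tau/30\ge\epsilon\tau/10$, if neither is viable.
\end{itemize}
Summing over the phases proves the lemma, because $\OPT$ earns at least as much in expectation as the comparison policy. \qed

\end{document}
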